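# Gaussian Rates up to Logarithms in Every Norm under Symmetric Heavy-Tailed Noise: Polynomial-Time Estimation and Linear-Oracle Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study location estimation and constrained stochastic convex optimization in $\mathbb R^d$. The noise is centrally symmetric, and each of its one-dimensional projections exceeds a known level $\sigma$ in absolute value with probability at most $1/4$. No moment is assumed to exist.

For any norm $\|\cdot\|_K$ accessed through linear optimization over its dual ball, we give a polynomial-time estimator with error
$$O\Big(\sigma\,\mathbb E\|Z\|_K\,\log^{7/2}(dn)\sqrt{\log(1/\delta)/n}\Big)$$
with probability $1-\delta$, provided $n\gtrsim\log^6(dn)\log(1/\delta)$. Here $Z$ is standard Gaussian. Up to the logarithms, this is the optimal rate for Gaussian noise, and it holds for $n$ far below $d$.

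Under the same noise, an $L$-smooth convex function can then be minimized to accuracy $\epsilon$, over any compact convex set of Gaussian width $w$ and diameter $D$, with $\widetilde O(1+\sigma^2w^2/\epsilon^2+LD^2/\epsilon)$ stochastic gradients. The number of linear minimizations is polynomial in the problem parameters. The noise term is optimal up to logarithms on every set. The main tool is an inequality of $K$-convexity type for derivatives across random hyperplanes.

## 1 INTRODUCTION

Consider the problem
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
where $f$ is convex and $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. As in the Frank-Wolfe algorithm, $\mathcal X$ is available through a linear minimization oracle (LMO). A stochastic first-order oracle (SFO), queried at $x$, returns $g(x)+\xi$ with $g(x)\in\partial f(x)$. The noise $\xi$ is drawn afresh at each call, and its law may depend on $x$.

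Throughout, $\|\cdot\|$ is the Euclidean norm, $Z\sim N(0,I_d)$, and $C,c>0$ are absolute constants that may change between occurrences.

**Assumption 1.1 (Symmetry).** The vectors $\xi$ and $-\xi$ have the same law.

**Assumption 1.2 (Directional scale).** For a known $\sigma>0$ and every unit vector $u$, we have $\mathbb P(|\langle u,\xi\rangle|>\sigma)\le1/4$.

Assumption 1.2 follows from a bound on directional moments of any positive order. Tang et al. [2022] assume directional moments of order $1+\beta$, with $\beta\in(0,1]$. They show that symmetry permits a clipped gradient estimator that is both unbiased and concentrated. Their SFO complexity is polynomial in $d$ and of order $\epsilon^{-(5\beta+3)/(4\beta)}$ in the accuracy.

This dependence on $d$ gives up a main benefit of structured constraints. A Frank-Wolfe step is affected by a gradient error $y$ only through
$$\|y\|_{\mathcal X}:=\max_{x,x'\in\mathcal X}\langle y,x-x'\rangle .$$
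For Gaussian noise the relevant quantity is therefore the Gaussian width $w:=\mathbb E\max_{x\in\mathcal X}\langle Z,x\rangle=\frac12\mathbb E\|Z\|_{\mathcal X}$. For a polytope, $w^2/D^2$ is at most a constant times the logarithm of the number of vertices.

Reweighting the samples cannot recover this benefit. Let $\xi$ be uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$, so that both assumptions hold with $\sigma=2$. With probability at least $1/2$, a sample of size $n\le\sqrt d$ has its spikes in distinct coordinates. Every affine combination of the samples then has $\ell_\infty$ error at least $\sqrt d/n$, even with data-dependent weights. This covers the mini-batch mean, the geometric median, and the unbiased clipped estimator of Tang et al. [2022]. The Gaussian rate is $\sqrt{\log d/n}$.

In this example coordinatewise medians solve the problem, but a general norm has no preferred coordinates. We ask whether oracle access to the norm is enough.

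### 1.1 CONTRIBUTIONS

Under Assumptions 1.1 and 1.2 we prove the following.

- **Estimation.** A polynomial-time estimator attains the Gaussian rate in any prescribed norm, up to logarithms, from a polylogarithmic sample size onward (Corollary 3.2). It needs no prior bound on the center, and its error is exactly symmetric. The result extends to every even, convex, Lipschitz loss that vanishes at the origin (Theorem 3.1).
- **Optimization.** On every set $\mathcal X$ and at every accuracy, the noise costs $\widetilde O(\sigma^2w^2/\epsilon^2)$ SFO calls, with no burn-in polynomial in $d$ (Theorem 3.5). The number of LMO calls is polynomial, although much larger than the $O(1/\epsilon)$ of the Frank-Wolfe algorithm.
- **A probabilistic inequality.** Proposition 4.2 allows a matrix learned from the residuals of a batch to be applied to the mean of that same batch, with control in an arbitrary norm.

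### 1.2 RELATED WORK

**Heavy-tailed estimation.** Polynomial-time estimators are known for the Euclidean norm [Hopkins, 2020, Cherapanamjeri et al., 2022] and for special cases such as the operator norm [Minsker, 2018]. Aden-Ali et al. [2026] study $\ell_p$ norms.

For general norms, the bound of Lugosi and Mendelson [2019] involves a Rademacher average of the data. In the example above, this average exceeds the Gaussian width by a factor of about $\sqrt{d/n}$. The closest result is that of Bartl and Mendelson [2025], who obtain the Gaussian width in uniform mean estimation. They assume $L_4$–$L_2$ norm equivalence and take as input a nearly optimal chaining sequence, whose construction they leave open in general. We do not know an earlier estimator, efficient or not, with the guarantee of Corollary 3.2.

**Symmetry and optimization.** Novikov et al. [2023] and Peng et al. [2026] use symmetry for outlier-robust estimation in the Euclidean norm. Puchkin et al. [2024] use it to improve heavy-tailed optimization rates. Das et al. [2024] and Zhang et al. [2026] sharpen the dependence on the confidence level, with bounds that involve a moment of $\|\xi\|$.

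**Ideas used here.**

- Conditioning on the samples up to sign follows the analysis of Student's statistic by Efron [1969].
- Our recursion is inspired by the partial coloring method of Rothvoss [2017].
- Riesz products combined with Bernstein-type inequalities come from the proof of Pisier's logarithmic bound on the $K$-convexity constant [Pisier, 1989].
- Medoid selection goes back to Nemirovski and Yudin [1983]. Tang et al. [2022] use the fact that it preserves symmetry.
- The optimizer combines the Gaussian smoothing of Abernethy et al. [2014] with an anchor gradient in the style of Johnson and Zhang [2013].

## 2 THE ESTIMATOR AND THE OPTIMIZATION ALGORITHM

Running times refer to real arithmetic, with Gaussian sampling and singular value decompositions as primitives.

### 2.1 LOCATION ESTIMATOR

We observe $n$ independent copies of $\mu+\xi$ and are given $\delta\in(0,1/2]$. We are also given an even, convex, $H$-Lipschitz function $\phi$ with $\phi(0)=0$, and a positive number $V\ge\mathbb E\phi(\sigma Z)$. Dividing the data by $\sigma$ and replacing $\phi$ by $\phi(\sigma\,\cdot)/V$, we may describe the estimator for $\sigma=V=1$. Set
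$$m=\lceil18\log(8dn)\rceil,\quad k=\lceil8\log(1/\delta)\rceil,\quad N=\Big\lfloor\frac n{km^2}\Big\rfloor,\quad r_j=2^{-j}\sqrt d,\quad\kappa=3\cdot10^4.$$
Let $\mathcal B_j=\{B\in\mathbb R^{d\times d}:\|B\|_{\rm op}\le1,\ \|B\|_F\le r_j\}$, and define
$$P_j(u)=\arg\min_y\Big\{\tfrac12\|y-u\|^2+r_j^2\,\phi(y/\kappa)\Big\},\qquad R_j(u)=u-P_j(u).$$

The *medoid* of a group of points, in a given norm, is the member that minimizes the radius of a ball around it containing more than half of the group. Ties go to the smallest index.

**Algorithm 1 (One run).** Set $B_0=I$ and $B_m=0$. For $j=0,\dots,m-1$:

1. Take $N$ fresh groups of $m$ samples. Let $Y_1,\dots,Y_N$ be their medoids in the norm
$$\|y\|_j=\big(\|B_jy\|^2/r_j^2+\|y\|^2/d\big)^{1/2}.$$
Let $\bar Y_j$ be their mean, and let $S_j=\frac1N\sum_i(Y_i-\bar Y_j)(Y_i-\bar Y_j)^\top$.
2. If $j<m-1$, consider, for independent $U\sim N(0,S_j)$ and $Z$,
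$$B_j^+=\mathbb E_{U,Z}\big[R_j(B_j(U+Z))\,Z^\top\big].\tag{2}$$
Estimate (2) by averaging $d^3n$ draws, with $R_j$ evaluated to Euclidean accuracy $1/(d\sqrt n)$. Let $B_{j+1}$ be the Frobenius projection of this estimate onto $\mathcal B_{j+1}$.

Return $\sum_{j=0}^{m-1}(B_j-B_{j+1})\bar Y_j$.

Batch $j$ estimates the part $(B_j-B_{j+1})\mu$ of the center and leaves $B_{j+1}\mu$ to later batches. For the $\ell_\infty$ norm, $P_j$ clips coordinates, and $B_{j+1}$ roughly marks the remaining coordinates on which the batch has large spread.

**Algorithm 2 (Estimator).** Let $\rho=C_1m^{5/2}/\sqrt N$, where $C_1$ is a sufficiently large absolute constant.

1. Multiply all samples by one uniformly random sign $\chi$.
2. Run Algorithm 1 on $k$ disjoint sets of samples, obtaining $\mu_1,\dots,\mu_k$.
3. Let $a$ be the first index such that $\phi((\mu_a-\mu_b)/(2\rho))\le3/2$ for more than half of the indices $b$. If there is none, let $a=1$.
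4. Return $\widehat\mu=\chi\mu_a$.

### 2.2 OPTIMIZATION ALGORITHM

Assume $\|g(x)\|\le M$ on $\mathcal X$, and that $M$, $D$ and $w$ are known. Given $x_0\in\mathcal X$, an integer $T\ge1$ and $\gamma>0$, define
$$\Phi(\theta)=\mathbb E\max_{x\in\mathcal X}\Big\{\langle\theta+\sigma\sqrt T Z,x\rangle-\frac\gamma2\|x-x_0\|^2\Big\}.$$
This function is convex. Its gradient lies in $\mathcal X$ and is $(1/\gamma)$-Lipschitz.

**Algorithm 3 (One epoch).** The inputs are $x_0,T,\gamma,\epsilon,\delta$. Let $n=\lceil C_2\log^8(2dT/\delta)\rceil$, with $C_2$ a sufficiently large absolute constant. Every call of Algorithm 2 uses confidence parameter $\delta/(12T)$.

1. Estimate $g(x_0)$ by Algorithm 2 with $Tn$ samples, $\phi=\|\cdot\|_{\mathcal X}$ and $V=2\sigma w$. Call the result $\widehat g_0$.
2. For $t=1,\dots,T$:
   - Set $\theta_t=-t\widehat g_0-\sum_{i<t}\widehat\Delta_i$. Compute $x_t\in\mathcal X$ with $\|x_t-\nabla\Phi(\theta_t)\|\le\epsilon/(8M)$.
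   - Estimate $g(x_t)$ and $g(x_0)$ by Algorithm 2, each from $n$ fresh samples, with $V=3\sigma w$ and
$$\phi_t(y)=\|y\|_{\mathcal X}+\sqrt T\big[\Phi(\theta_t+y)+\Phi(\theta_t-y)-2\Phi(\theta_t)\big].\tag{3}$$
   - Let $\widehat\Delta_t$ be the first estimate minus the second.
3. Return $\frac1T\sum_{t=1}^Tx_t$.

## 3 MAIN RESULTS

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\phi,H,V,\delta$ be as in Section 2.1. Put $\ell=\log(8dn)$ and suppose $n\ge C\ell^6\log(1/\delta)$. For every $\mu\in\mathbb R^d$, Algorithm 2 has the following properties.*

*(a) The error $\widehat\mu-\mu$ has a symmetric law.*

*(b) With probability at least $1-\delta$,*
$$\phi\Big(\frac{\widehat\mu-\mu}{\Lambda}\Big)\le V,\qquad\text{where }\Lambda=C\ell^{7/2}\sqrt{\frac{\log(1/\delta)}n}.$$

*(c) The number of operations, and of evaluations of $\phi$ and its subgradients, is polynomial in $d$, $n$ and $\bar H=\max\{1,\sigma H/V\}$. It suffices to have values within $V/2$ and subgradients within $V/(6\sigma\bar Hd^4n)$, from an oracle that sees the data only through its queries.*

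**Corollary 3.2.** *Let $K\ne\{0\}$ be compact and convex with $K=-K$, and let $\|y\|_K=\max_{v\in K}\langle v,y\rangle$. Under Assumptions 1.1 and 1.2, and for $n\ge C\ell^6\log(1/\delta)$, there is an estimator that uses $\mathrm{poly}(d,n)$ operations and LMO calls to $K$ and satisfies, with probability at least $1-\delta$,*
$$\|\widehat\mu-\mu\|_K\le C\ell^{7/2}\,\sigma\,\mathbb E\|Z\|_K\sqrt{\frac{\log(1/\delta)}n}.$$

**Remark 3.3.** The noise $N(0,\sigma^2I/4)$ satisfies both assumptions. For this noise the sample mean is minimax in every norm, by Anderson's lemma. Corollary 3.2 is therefore optimal for each $K$ up to its logarithmic factors. The confidence term multiplies the width, and we do not obtain the additive dependence on $\log(1/\delta)$ that holds for Gaussian data.

We next turn to problem (1), with minimizer $x_*$.

**Lemma 3.4.** *Suppose Assumptions 1.1 and 1.2 hold at every $x\in\mathcal X$, $\|g\|\le M$ on $\mathcal X$, and $\sigma w\ge\epsilon$. With probability at least $1-\delta$, Algorithm 3 satisfies*
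$$\frac1T\sum_{t=1}^T\big(f(x_t)-f(x_*)\big)\le C\sigma w\sqrt{\frac{\log(2/\delta)}T}+\frac{\gamma D^2}{2T}+\frac1{\gamma T}\sum_{t=1}^T\|g(x_t)-g(x_0)\|^2+\frac\epsilon8 .$$
*It makes $3Tn$ SFO calls. Its LMO and arithmetic costs are polynomial in $d$, $T$, $MD/\epsilon$, $\gamma D^2/\epsilon$ and $\log(1/\delta)$.*

**Theorem 3.5.** *Suppose Assumptions 1.1 and 1.2 hold at every $x\in\mathcal X$, and $\|g\|\le M$ on $\mathcal X$. Given the problem parameters, one can find $\widehat x\in\mathcal X$ with $f(\widehat x)-f(x_*)\le\epsilon$, with probability at least $1-\delta$, at the following cost.*

*(a) For convex $f$, the SFO complexity is*
$$\widetilde O\Big(1+\frac{\sigma^2w^2}{\epsilon^2}+\frac{M^2D^2}{\epsilon^2}\Big).$$

*(b) If $f$ is convex on $\mathbb R^d$ and $g=\nabla f$ is $L$-Lipschitz on $\mathbb R^d$, the SFO complexity is*
$$\widetilde O\Big(1+\frac{\sigma^2w^2}{\epsilon^2}+\frac{LD^2}{\epsilon}\Big).$$

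*Here $\widetilde O$ hides powers of the logarithms of $d$, $1/\delta$, $\sigma w/\epsilon$, $MD/\epsilon$ and, in (b), $LD^2/\epsilon$. The LMO and arithmetic costs are polynomial in $d$, $MD/\epsilon$ and the stated SFO bound.*

**Remark 3.6.** A standard Bayesian argument shows that the noise term in (b) is necessary on every set. Let the noise be $N(0,\sigma_0^2I)$ with $\sigma_0=\sigma/2$. Let $f(x)=\langle g,x\rangle$ with $g\sim N(0,\sigma_0^2I/n)$.

After $n$ SFO calls, the posterior mean of $g$ has law $N(0,\sigma_0^2I/(2n))$. Every algorithm therefore has expected gap at least $(1-2^{-1/2})\sigma_0w/\sqrt n$. The gap is at most $\|g\|_{\mathcal X}$, whose second moment is at most $C\sigma^2w^2/n$. By the Paley–Zygmund inequality, the gap exceeds $c\sigma w/\sqrt n$ with probability at least $c$. This remains true after discarding the unlikely event $\|g\|>C\sigma\sqrt d$, so $M=C\sigma\sqrt d$ suffices for the lower bound.

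## 4 AN INEQUALITY FOR DERIVATIVES ACROSS RANDOM HYPERPLANES

We first record a fact about polynomials.

**Lemma 4.1.** *Let $m\ge1$, and let $p(z)=\sum_{j\le m}p_jz^j$ have coefficients in a real seminormed space $E$. Write $\operatorname{Im}p(i\theta)=\sum_j\operatorname{Im}((i\theta)^j)p_j$. For $0\le\theta\le1/(2m)$,*
$$\|\operatorname{Im}p(i\theta)\|_E\le2em\theta\sup_{x\in[-1/2,1/2]}\|p(x)\|_E .$$

*Proof.* By the Hahn–Banach theorem, it suffices to treat a real polynomial bounded by one on $[-1/2,1/2]$. Bernstein's lemma states that a polynomial of degree at most $m$ bounded by one on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^m$. After rescaling,
$$|p(z)|\le\big(2|z|+\sqrt{1+4|z|^2}\big)^m\le e^{2m|z|}.$$
The odd part of $p$ is thus bounded by $e$ on the disc $|z|\le1/(2m)$, and it vanishes at zero. Its value at $i\theta$ is $i\operatorname{Im}p(i\theta)$, so the Schwarz lemma gives the claim. □

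Let $W\sim N(0,I_N)$, and let $s$ be independent of $W$ and uniform on $\{\pm1\}^N$. Put $\omega=s/\sqrt N$ and $\Pi_\omega=I-\omega\omega^\top$.

**Proposition 4.2.** *Let $\|\cdot\|_\star$ be a seminorm on $\mathbb R^d$ with $\|\cdot\|_\star\le\|\cdot\|$. Let $h:\mathbb R^N\to\mathbb R^d$ be $C^3$, with $\mathbb E\|h(W)\|^2\le A^2$ and $\|\partial_v^ah\|\le A$ everywhere, for all unit $v$ and $a=1,2,3$. If the integer $m\ge\max\{1,\log N\}$ satisfies $N\ge64m^4$, then*
$$\mathbb E_s\big\|\mathbb E_W\,\partial_\omega h(\Pi_\omega W)\big\|_\star\le\frac{Cm^{3/2}}{\sqrt N}\big(\mathbb E\|h(W)\|_\star^2\big)^{1/2}+CAe^{-m/12}.$$

*Proof.* **Step 1: Fourier inversion.** Let $\psi(t)=\mathbb E_Wh(\Pi_\omega W+t\omega)$. The vector to be bounded is $\psi'(0)$. If $\varphi$ is the standard normal density, the Fourier transform of $\psi\varphi$ is $\mathbb E_W[h(W)e^{i\lambda\langle\omega,W\rangle}]$. Denote its imaginary part by
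$$F_s(\lambda)=\mathbb E_W\big[h(W)\sin(\lambda\langle\omega,W\rangle)\big].$$

By the Leibniz rule, $\psi\varphi$ and its first three derivatives have $L^1$ norm at most $CA$. The transform is therefore bounded in Euclidean norm by $CA\min\{1,|\lambda|^{-3}\}$, and we may differentiate the inversion formula. Since $\varphi'(0)=0$, this gives
$$\psi'(0)=\sqrt{\frac2\pi}\int_0^\infty\lambda F_s(\lambda)\,d\lambda.\tag{4}$$

We will use the decreasing function
$$q(\lambda)=\Big(\frac{1+e^{-2\lambda^2/N}}2\Big)^N,\qquad\lambda\ge0.$$
As $e^{-x}\le1-x/2$ on $[0,1]$, we have $q(\lambda)\le e^{-\lambda^2/2}$ for $\lambda\le\sqrt m$.

**Step 2: High frequencies.** Consider the $2^N$ random variables $e^{i\lambda\langle\omega,W\rangle}$, indexed by $s$, as elements of $L^2$. Two sign vectors at Hamming distance $a$ give inner product $e^{-2\lambda^2a/N}$. Every row of the Gram matrix sums to $2^Nq(\lambda)$, and this bounds its operator norm. Applying that bound to each coordinate of $h$ yields
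$$\mathbb E_s\|F_s(\lambda)\|^2\le A^2q(\lambda).$$
For $\lambda\ge\sqrt m$ we therefore have $\mathbb E_s\|F_s(\lambda)\|\le A\min\{e^{-m/4},C\lambda^{-3}\}$. Using the first bound below $e^{m/12}$ and the second above it,
$$\int_{\sqrt m}^\infty\lambda\,\mathbb E_s\|F_s(\lambda)\|_\star\,d\lambda\le CAe^{-m/12}.\tag{5}$$

**Step 3: Low frequencies.** Fix $0<\lambda\le\sqrt m$. Write $W_l=b_l\tau_l$, where $b_l=|W_l|$ and $\tau$ is a vector of independent uniform signs. The event $\max_lb_l>2\sqrt m$ has probability at most $2Ne^{-2m}\le2e^{-m}$. By the Cauchy–Schwarz inequality, it contributes at most $2Ae^{-m/2}$ to the norm of $F_s(\lambda)$.

Fix $b$ outside this event, and set
$$\alpha_l=\frac{\lambda b_l}{\sqrt N},\qquad\theta=4\lambda\sqrt{\frac mN}\le\frac1{2m},\qquad t_l=\frac{\tan\alpha_l}\theta .$$
Since $\alpha_l\le\theta/2\le1/4$, we have $t_l\in[0,1]$. Define
$$p(z)=\mathbb E_\tau\Big[h(W)\prod_l(1+zt_ls_l\tau_l)\Big]=\sum_{I\subset[N]}z^{|I|}\Big(\prod_{l\in I}t_ls_l\Big)\,\mathbb E_\tau\Big[h(W)\prod_{l\in I}\tau_l\Big].$$
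The identity $e^{i\alpha_ls_l\tau_l}=\cos\alpha_l\,(1+i\theta t_ls_l\tau_l)$ shows that
$$\mathbb E_\tau\big[h(W)\sin(\lambda\langle\omega,W\rangle)\big]=\Big(\prod_l\cos\alpha_l\Big)\operatorname{Im}p(i\theta).\tag{6}$$

Let $K_b=\mathbb E_\tau\|h(W)\|_\star$ and $A_b^2=\mathbb E_\tau\|h(W)\|^2$. Let $p_{\le m}$ be the part of $p$ of degree at most $m$. We have two bounds.

- For real $|z|\le1$, the product in the definition of $p$ is nonnegative and has mean one over $s$. Hence $\mathbb E_s\|p(z)\|_\star\le K_b$.
- For complex $|z|\le1/2$, Parseval's identity on the cube gives $\mathbb E_s\|p(z)-p_{\le m}(z)\|\le2^{-m}A_b$.

Apply Lemma 4.1 to $p_{\le m}$, in the space of $\mathbb R^d$-valued functions of $s$ with seminorm $\mathbb E_s\|\cdot\|_\star$. We obtain
$$\mathbb E_s\|\operatorname{Im}p(i\theta)\|_\star\le2em\theta\,(K_b+2^{-m}A_b)+2^{-m}A_b\le2em\theta K_b+4\cdot2^{-m}A_b .$$

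Now average (6) over $b$. Since $\mathbb E_b\prod_l\cos^2\alpha_l=q(\lambda)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_s\|F_s(\lambda)\|_\star\le\frac{8e\,m^{3/2}}{\sqrt N}\,\lambda e^{-\lambda^2/4}\big(\mathbb E\|h(W)\|_\star^2\big)^{1/2}+CAe^{-m/2}.$$
Multiply by $\lambda$ and integrate over $[0,\sqrt m]$. Together with (4) and (5), this proves the proposition. □

## 5 PROOFS FOR SECTION 3

Until the end of the proof of Theorem 3.1, we take $\sigma=V=1$. Define the seminorm
$$\|y\|_\star=\inf\{t>0:\phi(y/t)\le1\}.$$
It satisfies
$$\|y\|_\star\le\max\{1,\phi(y)\},\qquad\|y\|_\star\le2\|y\|.\tag{7}$$
The first bound follows from convexity and $\phi(0)=0$. For the second, Jensen's inequality and evenness give, for every unit vector $u$,
$$1\ge\mathbb E\phi(Z)\ge\mathbb E\phi(|\langle Z,u\rangle|u)\ge\phi\big(\sqrt{2/\pi}\,u\big).$$

In the next three lemmas we fix a level $j$ of Algorithm 1 and condition on the earlier levels. We drop the index $j$ from $B_j,B_j^+,r_j,S_j,P_j,R_j$. By construction, $B\in\mathcal B_j$. Write $\zeta_i=Y_i-\mu$ and $\bar\zeta=\bar Y_j-\mu$, and let $\mathcal G_j$ be the event that $\|\zeta_i\|_j\le170$ for all $i$. On this event,
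$$\|B\zeta_i\|\le170\,r,\qquad\|\zeta_i\|\le170\sqrt d.\tag{8}$$

**Lemma 5.1.** *The vectors $\zeta_i$ are independent and symmetric, and $\mathbb P(\mathcal G_j^c)\le Ne^{-m/18}$.*

*Proof.* The groups are independent. Reflecting a group through $\mu$ preserves its law and the index of its medoid. This proves the first claim.

Write $\|y\|_j=\|\Gamma y\|$, where $\Gamma\in\mathbb R^{2d\times d}$ and $\|\Gamma\|_F^2\le2$. Let $Z'\sim N(0,I_{2d})$ and $t=40\sqrt2$. A standard normal variable exceeds $1/8$ in absolute value with probability at least $0.9$. By Assumption 1.2 and Markov's inequality,
$$0.9\,\mathbb P(\|\Gamma\xi\|>t)\le\mathbb P\big(|\langle\Gamma^\top Z',\xi\rangle|>t/8\big)\le\tfrac14+\mathbb P\big(\|\Gamma^\top Z'\|>t/8\big)\le0.29 .$$
Thus $\mathbb P(\|\xi\|_j>t)\le1/3$.

By Hoeffding's inequality, more than half of a group lies within distance $t$ of $\mu$, except with probability $e^{-m/18}$. In that case the medoid's ball has radius at most $2t$ and contains one of these points. The medoid is then within $3t\le170$ of $\mu$. A union bound finishes the proof. □

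**Lemma 5.2.** *On $\mathcal G_j$, we have $B^+\in\mathcal B_{j+1}$.*

*Proof.* The vector $R(u)$ is a subgradient of $r^2\phi(\cdot/\kappa)$ at $P(u)$. Also, $\langle R(u),P(u)\rangle\le\|u\|^2/4$, because $R(u)+P(u)=u$. Hence, for all $u$ and $y$,
$$r^2\phi(P(u)/\kappa)+\langle R(u),y\rangle\le r^2\phi(y/\kappa)+\tfrac14\|u\|^2.\tag{9}$$

The function $\bar R(y)=\mathbb ER(B(y+U+Z))$ is smooth. Differentiating the Gaussian density shows that its Jacobian at zero is $B^+$.

The residual of a proximal map is firmly nonexpansive, meaning that $\|R(u)-R(u')\|^2\le\langle R(u)-R(u'),u-u'\rangle$. By Jensen's inequality,
$$\|\bar R(y)-\bar R(0)\|^2\le\langle\bar R(y)-\bar R(0),By\rangle .$$
Replacing $y$ by $ty$ and letting $t\to0$ gives $\|B^+y\|^2\le\langle B^+y,By\rangle$. In particular, $\|B^+\|_{\rm op}\le1$.

Put $u=B(U+Z)$. Sum the last inequality over an orthonormal basis, and then apply (9) with $y=\kappa BZ$ and $\phi\ge0$:
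$$\|B^+\|_F^2\le\mathbb E\langle R(u),BZ\rangle\le\frac1\kappa\Big(r^2\,\mathbb E\phi(BZ)+\tfrac14\mathbb E\|u\|^2\Big).$$
Since $BB^\top\preceq I$, Jensen's inequality gives $\mathbb E\phi(BZ)\le\mathbb E\phi(Z)\le1$. By (8), $\mathbb E\|u\|^2\le(170^2+1)r^2$. Therefore $\|B^+\|_F^2\le7227\,r^2/\kappa\le r^2/4$. □

**Lemma 5.3.** *If $N\ge64m^4$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\|(B-B^+)\bar\zeta\|_\star\big]\le Cm^{3/2}/\sqrt N .$$

*Proof.* By Lemma 5.1, we may write $\zeta_i=s_iz_i$, where $(z_i)$ has the law of $(\zeta_i)$ and $s$ is an independent uniform sign vector. The event $\mathcal G_j$ depends only on $(z_i)$. Fix $(z_i)$ in this event, and let $\Xi=N^{-1/2}[z_1,\dots,z_N]$. With $\omega=s/\sqrt N$,
$$\bar\zeta=\Xi\omega,\qquad S=\Xi\,\Pi_\omega\,\Xi^\top .$$

Define
$$\bar P(y)=\mathbb E_ZP(B(y+Z)),\qquad h(v)=\bar P(\Xi v).$$
The function $h$ does not depend on $s$. From (2),
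$$B-B^+=\mathbb E\big[P(B(U+Z))Z^\top\big]=\mathbb E_U\nabla\bar P(U).$$
Given $s$, the vector $U$ has the law of $\Xi\Pi_\omega W$. Consequently,
$$(B-B^+)\bar\zeta=\mathbb E_W\,\partial_\omega h(\Pi_\omega W).\tag{10}$$

We check the hypotheses of Proposition 4.2. The map $y\mapsto P(By)$ is 1-Lipschitz and vanishes at zero. Placing one derivative on this map and the others on the Gaussian density gives $\|\partial_v^a\bar P\|\le C\|v\|^a$ for $a=1,2,3$. Since $\|\Xi\|_F\le170\sqrt d$, we may take $A=Cd^{3/2}$.

Next, (7) and (9) with $y=0$ give $\|P(u)\|_\star\le\kappa(1+\|u\|^2/(4r^2))$. Hence
$$\|h(v)\|_\star\le\kappa\Big(\frac54+\frac{\|B\Xi v\|^2}{4r^2}\Big).$$
As $\mathbb E\|B\Xi W\|^4\le3\|B\Xi\|_F^4\le3(170r)^4$, we obtain $\mathbb E\|h(W)\|_\star^2\le C$.

Apply Proposition 4.2 to (10), with the seminorm $\|\cdot\|_\star/2$. Its last term is at most $Cd^{3/2}(8dn)^{-3/2}\le C/\sqrt N$. □

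**Proof of Theorem 3.1.** We begin with part (a). In Algorithm 1, the medoid indices and the matrices $B_j$ depend only on differences of samples, and $\sum_j(B_j-B_{j+1})=I$. The selection in Algorithm 2 also uses only differences. Steps 2 and 3 of Algorithm 2 therefore form a randomized translation-equivariant map $\mathcal A$, and
$$\widehat\mu-\mu=\chi\,\mathcal A(\chi\xi_1,\dots,\chi\xi_n).$$
By Assumption 1.1, the vector $(\chi\xi_i)_i$ is independent of $\chi$. This proves (a).

For part (b), we may condition on $\chi=1$, since the other case is identical. The assumption on $n$ gives $N\ge64m^4$. The error of one run is
$$\sum_{j=0}^{m-1}(B_j-B_{j+1})(\bar Y_j-\mu).$$

Let $j<m-1$, and condition on the data of level $j$, assuming $\mathcal G_j$. By Lemma 5.2, projection onto $\mathcal B_{j+1}$ does not increase the distance to $B_j^+$. With $u=B_j(U+Z)$, we have $\|R_j(u)\|\le\|u\|$ and $\mathbb E[\|u\|^2\|Z\|^2]\le Cd^2$. Thus
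$$\mathbb E\|B_{j+1}-B_j^+\|_F\le\sqrt{\frac{Cd^2}{d^3n}}+\frac{\mathbb E\|Z\|}{d\sqrt n}\le\frac C{\sqrt{dn}}.$$
Combining this with (7), (8) and Lemma 5.3,
$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\|(B_j-B_{j+1})(\bar Y_j-\mu)\|_\star\big]\le Cm^{3/2}/\sqrt N.$$
The same bound holds for $j=m-1$, where the term is at most $340\,r_{m-1}\le C/\sqrt n$ on $\mathcal G_{m-1}$.

By Lemma 5.1, some $\mathcal G_j$ fails with probability at most $mNe^{-m/18}\le1/8$. For $C_1$ large enough, Markov's inequality then shows that one run has $\|\cdot\|_\star$-error at most $\rho$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the $k$ runs have error at most $\rho$, except with probability $e^{-k/8}\le\delta$. Any two such runs satisfy $\phi((\mu_a-\mu_b)/(2\rho))\le1$. Some index therefore passes the test, even if values of $\phi$ are in error by $1/2$.

Conversely, an index $a$ that passes satisfies $\phi((\mu_a-\mu_b)/(2\rho))\le2$ for some run $b$ with error at most $\rho$. By (7), $\|\mu_a-\mu\|_\star\le5\rho$. Since $5\rho\le Cm^{7/2}\sqrt{k/n}$, part (b) follows.

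For part (c), the projection onto $\mathcal B_{j+1}$ replaces each singular value $\varsigma$ by $\min\{1,t\varsigma\}$, with the largest feasible $t\le1$. It remains to compute $P_j(u)$.

The function $r_j^2\phi(\cdot/\kappa)$ is $H_1$-Lipschitz with $H_1=d\bar H$. The oracle supplies its subgradients within $\nu=1/(6H_1d^2n)$. Start from $y_1=u$ and iterate
$$y_{i+1}=y_i-\tfrac1i(y_i-u+\tilde g_i),$$
where $\tilde g_i$ is the supplied subgradient at $y_i$. Then $y_{i+1}=u-\frac1i\sum_{l\le i}\tilde g_l$ stays within $2H_1$ of $u$, and $\|P_j(u)-u\|\le H_1$. By strong convexity, $a_i=\|y_i-P_j(u)\|^2$ satisfies
$$a_{i+1}\le\Big(1-\frac2i\Big)a_i+\frac{6H_1\nu}i+\frac{16H_1^2}{i^2}.$$
Multiplying by $i(i-1)$ and summing over $2\le i\le J$ gives $a_{J+1}\le3H_1\nu+16H_1^2/J$. For $J=\lceil32H_1^2d^2n\rceil$, this is at most $1/(d^2n)$, as required. □

**Proof of Corollary 3.2.** Take $\phi=\|\cdot\|_K$. One LMO call gives its value and a subgradient. Its Lipschitz constant is $\max_{v\in K}\|v\|\le\sqrt{\pi/2}\,\mathbb E\|Z\|_K$.

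By Gaussian concentration, averaging $C\log(2/\delta)$ independent values of $\|Z\|_K$ produces $V$ with $\sigma\mathbb E\|Z\|_K\le V\le3\sigma\mathbb E\|Z\|_K$, except with probability $\delta/2$. On this event $\bar H\le2$. Apply Theorem 3.1 with confidence parameter $\delta/2$, using 2 as the bound on $\bar H$. □

**Proof of Lemma 3.4.** Adding $\sigma Z$ to the argument of $\Phi$ raises the perturbation scale from $\sigma\sqrt T$ to $\sigma\sqrt{T+1}$. Since the maximum of a sum is at most the sum of the maxima,
$$\mathbb E\Phi(\theta+\sigma Z)-\Phi(\theta)\le\sigma\big(\sqrt{T+1}-\sqrt T\big)w\le\frac{\sigma w}{2\sqrt T}.$$
The function $\phi_t$ in (3) therefore satisfies $\mathbb E\phi_t(\sigma Z)\le3\sigma w$. It is also even, convex and $(1+\sqrt T)D$-Lipschitz, and it vanishes at zero. As $w\ge D/\sqrt{2\pi}$, Theorem 3.1 applies with $\bar H\le2\sqrt T$.

We first account for computation. Translate $\mathcal X$ so that it contains the origin. For a fixed perturbation, $Q$ Frank-Wolfe steps solve the maximization in $\Phi$ within $2\gamma D^2/Q$ [Jaggi, 2013]. By strong concavity, they find the maximizer within distance $2D/\sqrt Q$.

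Average these solutions over $Q$ independent perturbations. Gaussian concentration and the bounded differences inequality show that, except with probability $\delta'$, the additional errors in $\Phi$ and $\nabla\Phi$ are at most
$$C\sigma\sqrt T\,D\sqrt{\log(2/\delta')/Q}\qquad\text{and}\qquad CD\sqrt{\log(2/\delta')/Q}.$$
The averaged maximizer belongs to $\mathcal X$. Since $\sigma w\ge\epsilon$, a polynomial $Q$ meets every accuracy requirement of Algorithm 3 and Theorem 3.1(c), with total failure probability at most $\delta/4$. For the analysis, replace any inaccurate answer by an exact one. This changes the execution with probability at most $\delta/4$.

Let $\Delta_t=g(x_t)-g(x_0)$ and $e_t=\widehat\Delta_t-\Delta_t$. For $C_2$ large enough, Theorem 3.1 gives $\Lambda\le1/4$ for batches of size $n$, and $\Lambda\le1/(4\sqrt T)$ for the batch of size $Tn$. By convexity and evenness of $\phi_t$, except with probability $\delta/4$ we have
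$$\|\widehat g_0-g(x_0)\|_{\mathcal X}\le\frac{\sigma w}{\sqrt T},\qquad\phi_t(2e_t)\le3\sigma w\quad\text{for all }t.\tag{11}$$

Write $v_t=\nabla\Phi(\theta_t)$ and $\mathcal D_t(y)=\Phi(\theta_t+y)-\Phi(\theta_t)-\langle v_t,y\rangle\ge0$. The bracket in (3) equals $\mathcal D_t(y)+\mathcal D_t(-y)$. Hence (11) implies $\|e_t\|_{\mathcal X}\le\frac32\sigma w$ and
$$\mathcal D_t(-\widehat\Delta_t)\le\tfrac12\mathcal D_t(-2\Delta_t)+\tfrac12\mathcal D_t(-2e_t)\le\frac{\|\Delta_t\|^2}\gamma+\frac{3\sigma w}{2\sqrt T}.\tag{12}$$

Set $\theta_0'=0$ and $\theta_t'=\theta_t-\widehat\Delta_t$, so that $\theta'_{t-1}=\theta_t+\widehat g_0$. Convexity of $\Phi$ gives
$$\langle\widehat g_0+\widehat\Delta_t,v_t\rangle\le\Phi(\theta'_{t-1})-\Phi(\theta_t')+\mathcal D_t(-\widehat\Delta_t).$$
We also have $\Phi(0)\le\sigma w\sqrt T$ and $\Phi(\theta_T')\ge\langle\theta_T',x_*\rangle-\gamma D^2/2$. Summing over $t$ and using (12),
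$$\sum_t\langle\widehat g_0+\widehat\Delta_t,v_t-x_*\rangle\le\frac52\sigma w\sqrt T+\frac{\gamma D^2}2+\frac1\gamma\sum_t\|\Delta_t\|^2.\tag{13}$$

By Theorem 3.1(a), $e_t$ is symmetric conditionally on the past. The variables
$$\langle e_t,x_*-v_t\rangle\,\mathbf 1\{\|e_t\|_{\mathcal X}\le\tfrac32\sigma w\}$$
are therefore bounded martingale differences. By Azuma's inequality, their sum is at most $\frac32\sigma w\sqrt{2T\log(2/\delta)}$, except with probability $\delta/2$.

Finally,
$$f(x_t)-f(x_*)\le\langle g(x_t),v_t-x_*\rangle+\frac\epsilon8,\qquad g(x_t)=(\widehat g_0+\widehat\Delta_t)-e_t-(\widehat g_0-g(x_0)).$$
Combining these with (11), (13) and the martingale bound proves the lemma. □

**Proof of Theorem 3.5.** If $\sigma w<\epsilon$, increase $\sigma$ to $\epsilon/w$. This preserves Assumption 1.2 and the order of the stated bounds.

For part (a), take $\gamma=M\sqrt T/D$. The two middle terms in Lemma 3.4 sum to at most $5MD/\sqrt T$. By convexity of $f$, one epoch suffices with
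$$T=\big\lceil C\big(\sigma^2w^2\log(2/\delta)+M^2D^2\big)/\epsilon^2\big\rceil .$$

For part (b), let $\mathcal E(x)=f(x)-f(x_*)$. Smoothness, convexity and optimality of $x_*$ give, for $x\in\mathcal X$,
$$\|g(x)-g(x_*)\|^2\le2L\big(\mathcal E(x)-\langle g(x_*),x-x_*\rangle\big)\le2L\,\mathcal E(x).$$
Thus $\|g(x_t)-g(x_0)\|^2\le4L(\mathcal E(x_t)+\mathcal E(x_0))$.

Run $J=\lceil\log_3(2+2MD/\epsilon)\rceil$ epochs, each started from the output of the previous one. Use confidence parameter $\delta/J$ and
$$\gamma=16L,\qquad T=\big\lceil C\big(\sigma^2w^2\log(2J/\delta)/\epsilon^2+LD^2/\epsilon\big)\big\rceil .$$
With probability at least $1-\delta$, Lemma 3.4 holds in all epochs. In each epoch, the average $\bar{\mathcal E}=\frac1T\sum_t\mathcal E(x_t)$ then satisfies
$$\bar{\mathcal E}\le\frac\epsilon4+\frac14\bar{\mathcal E}+\frac14\mathcal E(x_0).$$
The output of the epoch therefore has gap at most $(\mathcal E(x_0)+\epsilon)/3$. The initial gap is at most $MD$, so the final gap is at most $3^{-J}MD+\epsilon/2\le\epsilon$.

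In both parts, the oracle and arithmetic costs follow from Lemma 3.4. □
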